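# Exact Recovery of Ellipsoidal Clusters with Optimal Dependence on the Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Bressan, Cesa-Bianchi, Lattanzi and Paudice showed that $k$ ellipsoidal clusters with margin $\gamma$ on $n$ points of $\mathbb R^d$ can be recovered exactly with a number of same-cluster queries logarithmic in $n$. In their bound, and in its later improvement, $\ln n$ is multiplied by at least $(1/\gamma)^d$ for small $\gamma$, while the lower bound has exponent $(d-1)/2$. We close this gap and separate the exponential term from $\ln n$. For $\gamma\le1$ we give a polynomial-time algorithm that never errs and, with high probability, makes
$$O(k^2d^3\ln n)+k^2\,O(1/\gamma)^{(d-1)/2}$$
queries. Together with a lower bound, this shows that for fixed $k,d\ge2$ the query complexity is $\Theta(\min\{n,\ \gamma^{-(d-1)/2}+\ln n\})$. The dependence on $k$ drops from cubic to quadratic, which is the best possible exponent. For large margins we determine the exponential growth rate in $d$ up to a factor logarithmic in $\gamma$. In particular, a margin linear in $d$ makes the number of queries polynomial in $k$, $d$ and $\ln n$.

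## 1 Introduction

A clustering that cannot be inferred from the data alone can often be found with a little supervision. In the model of Ashtiani, Kushagra and Ben-David [2], an algorithm sees $n$ points of $\mathbb R^d$ and may ask whether two of them belong together. It must output the hidden partition, and its cost is the number of questions.

Bressan, Cesa-Bianchi, Lattanzi and Paudice [6] considered clusters that are enclosed, with relative margin $\gamma$, by unknown and possibly degenerate ellipsoids. For $k$ clusters of rank at most $r$, their main theorem gives exact recovery with
$$O\big(k\ln n\,(k^2d^2\ln k+f)\big),\qquad f=\max\Big\{2^r,\ O\big(\tfrac r\gamma\ln\tfrac r\gamma\big)^r\Big\},$$
queries. They also proved a lower bound of order $\gamma^{-(d-1)/2}$ in fixed dimension. In [7] the same authors removed the factor $d^d$ from the upper bound and weakened the assumption.

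Two gaps remained. The upper bound was about the square of the lower bound as a function of $1/\gamma$. Moreover, the algorithms paid their exponential cost in each of $\ln n$ rounds, whereas the lower bound charged it once. We show that the lower bound is right on both counts. The table gives the bounds for $\gamma\le1$ and $r=d$.

| Result | Same-cluster queries |
|---|---|
| [6] | $O(k^3d^2\ln k\ln n)+k\,O(\frac d\gamma\ln\frac d\gamma)^d\ln n$ |
| [7] | $k^3\,O(1/\gamma)^d\ln(2/\gamma)\ln n$ |
| Theorem 1 | $O(k^2d^3\ln n)+k^2\,O(1/\gamma)^{(d-1)/2}$ |
| Theorem 4, for large $n$ | $\Omega\big(k^2+kd\ln n+k(1/\gamma)^{(d-1)/2}\big)$ |

The algorithm separates two tasks. Locating a cluster up to a factor $r+1$ takes $O(\ln n)$ rounds of sampling, but each round is cheap. Certifying points near its boundary is expensive, but a weighting scheme keeps the number of certifications bounded independently of $n$.

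## 2 Preliminaries and definitions

The input is $(X,k,\gamma)$, where $X\subset\mathbb R^d$, $n=|X|\ge k\ge2$ and $\gamma>0$. A hidden partition $\mathcal C$ divides $X$ into at most $k$ clusters $C_1,C_2,\dots$. A *same-cluster query* names two points and reveals whether they share a cluster. We keep one representative of each cluster seen so far. Finding the label of a point then costs at most $k$ queries, and testing it against one given cluster costs one.

Write $\tau=\sqrt{1+\gamma}$, $\bar\gamma=\min\{\gamma,1\}$ and $\|x\|_W=\sqrt{x^\top Wx}$.

**Definition 1 (margin, [6]).** The clustering has margin $\gamma$ if each cluster $C$ admits a positive semidefinite $W$ and a point $c\in\mathbb R^d$ with $\|y-c\|_W>\tau\|x-c\|_W$ whenever $x\in C$ and $y\in X\setminus C$.

The algorithm knows neither $W$ nor $c$. Since $X$ is finite, we may rescale $W$ so that
$$\|x-c\|_W\le1\ \text{ on }C,\qquad \|y-c\|_W>\tau\ \text{ on }X\setminus C. \tag{1}$$
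Let $\dim S$ be the affine dimension of $S$, and set $r=\max\{2,\max_i\dim C_i\}$. The affine dimension of a cluster is at most its rank in the sense of [6].

**Definition 2 (hulls).** For a finite set $S$ and $t\ge1$, let
$$H_t(S)=\Big\{\sum_{x\in S}\alpha_xx\ :\ \sum_x\alpha_x=1,\ \sum_x|\alpha_x|\le t\Big\}.$$
The *coarse hull* of $S$ is $H_*(S)=H_{1+\dim S}(S)$. All hulls of the empty set are empty.

**Lemma 1.**

(i) If $S\subseteq C$ and $y\in H_t(S)$, then $\|y-c\|_W\le t$. In particular, $X\cap H_\tau(S)\subseteq C$.

(ii) We have $y\notin H_t(S)$ if and only if some affine function $\ell$ satisfies $|\ell(y)|>t\max_S|\ell|$, where an empty maximum is $0$.

*Proof.* For (i), write $y-c=\sum_x\alpha_x(x-c)$ and use (1). For (ii), note that $y\in H_t(S)$ exactly when $(y,1)\in t\operatorname{conv}\{\pm(x,1):x\in S\}$, and apply the separation theorem. If $S$ is empty, take $\ell=1$. ∎

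By (ii), membership in a hull is decided by a linear program with $d+1$ variables and $O(|S|)$ constraints.

## 3 Our contribution

Our main result is an algorithm that we call Sift. Its cost involves a geometric quantity $g(r,\gamma)$, defined in Section 5. For an absolute constant $b$, and with $\zeta=\sqrt{1+\gamma}+\sqrt\gamma$, it satisfies
$$g(r,\gamma)\le(b/\gamma)^{(r-1)/2}\qquad\text{for }\gamma\le1, \tag{2}$$
$$g(r,\gamma)\le br^2+(1+\gamma)^{br/\gamma}\qquad\text{for }\gamma\ge1, \tag{3}$$
$$g(r,\gamma)=O_\gamma\Big(r\big(\tfrac{\zeta}{\zeta-1}\big)^{2r}\Big)\qquad\text{for each fixed }\gamma>0. \tag{4}$$

**Theorem 1.** On every instance with margin $\gamma$, Sift outputs $\mathcal C$ with probability $1$. It does not need to know $r$. For each fixed $a\ge1$, with probability $1-O(n^{-a})$ it makes
$$O\Big(k^2r\ln n+kr^3\big(k+g(r,\gamma)\big)\min\{k,\ln n\}\Big)\ \subseteq\ O\Big(k^2r^3\big(\ln n+g(r,\gamma)\big)\Big)$$
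same-cluster queries and runs in time polynomial in the size of the (rational) input. For fixed $d$ and $\gamma$, it can be implemented with $O(kn\ln n)$ arithmetic operations, with the same probability.

The ambient dimension does not appear in the query bound. The algorithm has three ingredients.

1. **Coarse assignment.** We label $O(kr)$ random points and offer each cluster the points in the coarse hull of its sample. Most points are offered to their own cluster, though possibly to others too.
2. **Certification.** Each cluster guesses which of the offered points are its own. It checks the entire guess with at most $g(r,\gamma)$ queries. Members that it overlooks are caught by later sampling.
3. **Reweighting.** A point is sampled less often once it has been offered to a new cluster. This can happen only $k$ times, which limits how often certification is restarted.

Our second result is a lower bound in all four parameters (Theorem 4). The two theorems have the following consequences.

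- For fixed $k,d\ge2$ and all $\gamma\le1$, the query complexity is $\Theta(\min\{n,\gamma^{-(d-1)/2}+\ln n\})$.
- For fixed $k$, and $n$ large in terms of $d$ and $\gamma$, it is $\Theta(d\ln n)$, with constants independent of $d$ and $\gamma$.
- For $\gamma\ge1$, the exponential term lies between $e^{\Omega(d/\gamma)}$ and $e^{O(d\ln(1+\gamma)/\gamma)}$. Thus $\operatorname{poly}(k,d,\ln n)$ queries suffice if $\gamma=\Omega(d)$, and do not suffice if $\gamma=o(d/\ln d)$.

The last item addresses question Q1 of [6], which asks for assumptions giving a polynomial dependence on $d$. Finally, Appendix E improves the bound of [7] under that paper's own, weaker, assumption.

## 4 Related work

The best previous dependence on the margin that we know of is that of CheatRec [7]; see also the journal version [8]. The bound in [7] is
$$O\big(k^3d^5(1+1/\beta)^d\ln(1+1/\beta)\ln n\big)$$
same-cluster queries under *convex hull margin* $\beta$. Margin $\gamma$ gives $\beta=(\tau-1)/2$, and then $1+1/\beta=\big(\frac{\zeta+1}{\zeta-1}\big)^2$. By (4), our exponential has a strictly smaller base at every margin.

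We take the sampling loop from [6] and the use of expanded hulls from [7]. Bressan et al. [9] combine a coarse rounding phase with cutting planes and pass rejected points on to the other classes. This is the closest precedent for the structure of Sift. Their algorithm needs the stronger *seed* queries and has a $k!$ overhead.

Our certificates are $\varepsilon$-kernels in the sense of Agarwal, Har-Peled and Varadarajan [1]. Approximating polytopes of essentially the sizes in (2)–(4) are known to exist, by work of Bronshtein and Ivanov [10], Naszódi, Nazarov and Ryabogin [18], and Barvinok [4]. We need such bounds for every run of a greedy procedure, of the kind studied by Kamenev [16]. Our proofs adapt the packing of normal segments from [10, 18] and the Chebyshev lifting from [4].

Checking a majority vote against a small certificate, and saving a logarithmic factor when the vote is lopsided, goes back to Moshkov and Hegedüs; see [15]. Gonen, Sabato and Shalev-Shwartz [14] use volume estimates to choose queries from a pool. Our sampling lemma is the standard leave-one-out argument [13], and the reweighting is in the spirit of Clarkson [11].

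Among our lower bounds, the hidden outlier refines the constructions of [6, 14]. Placing independent thresholds in orthogonal planes is a device also used for boxes by Black, Mazumdar, Saha and So [5].

## 5 Recovery of a single cluster from hints

Fix a cluster $C$ with a known representative, and a nonempty set $Z\subseteq X\cap H_{r+1}(C)$. We describe a learner that holds a set $P\subseteq Z\cap C$. A *hint* is a point of $(Z\cap C)\setminus P$. After each hint the learner computes a new $P$.

**Theorem 2.** Every update of KernelLearn terminates and returns a set $P\subseteq Z\cap C$ that contains all hints received so far. Suppose its volume estimates are accurate, as defined below. Then, however the hints are chosen, there are $O(r^2\ln r)$ of them, and the learner makes $O(r^2\ln r\cdot g(r,\gamma))$ queries in total.

We give the construction here. The proofs are in Appendix B.

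**Chains and kernels.** The following notion measures the cost of checking a guess.

**Definition 3.** A sequence $x_1,\dots,x_m$ is a *$\gamma$-chain* if there are affine functions $\ell_1,\dots,\ell_m$ such that, for every $t$,
$$\ell_t(x_t)=1,\qquad|\ell_t(x_j)|\le1\ \text{ for all }j,\qquad|\ell_t(x_j)|<1/\tau\ \text{ for }j<t.$$
Let $g(r,\gamma)$ be the largest length of a $\gamma$-chain of affine dimension at most $r$.

**Theorem 3.** For $r\ge2$, the bounds (2), (3) and (4) hold. Moreover, $g(r,\gamma)\ge(1+1/\gamma)^{(r-1)/2}\ge\bar\gamma^{-1/2}$.

For $P\subseteq Z$, define $\operatorname{Kernel}(P)$ as follows. Start with $Q=\emptyset$. While some $y\in P$ lies outside $H_\tau(Q)$, take $\ell$ from Lemma 1(ii) and add to $Q$ a point $x$ that maximizes $|\ell|$ over $P$. At the end, return $Q$.

The functions $\ell/\ell(x)$ show that the added points form a $\gamma$-chain. As $Z$ lies in the affine hull of $C$, we obtain
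$$|Q|\le g(r,\gamma),\qquad Q\subseteq P\subseteq H_\tau(Q). \tag{5}$$
By Lemma 1(i), testing the points of $Q$ either proves $P\subseteq C$ or finds a point of $P\setminus C$.

**The version space.** Let $\phi(z)$ be the vector of all monomials of degree at most two in $z$. The span of $\phi(Z)$ has dimension $D\le\binom{r+2}2$. By Fact A2 in Appendix A, we can find $z_1,\dots,z_D\in Z$ such that
$$\phi(z)=\sum_{j=1}^D\psi_j(z)\phi(z_j),\qquad\psi(z)\in[-2,2]^D\quad\text{for all }z\in Z. \tag{6}$$
The constant monomial ensures $\psi(z)\neq0$.

The learner keeps a polytope $V$, initially $[-1,1]^D$. To *cut with $z$* is to intersect $V$ with $\{\theta:\langle\theta,\psi(z)\rangle\ge0\}$ if $z\in C$, and with the opposite halfspace otherwise. Let $\pi(z)$ be the fraction of the volume of $V$ on which $\langle\theta,\psi(z)\rangle>0$.

Set $\eta=\bar\gamma^{1/4}/8$. An estimate $\hat\pi(z)$ is *accurate* if $|\hat\pi(z)-\pi(z)|\le\eta$. For a point already used in a cut, we always take the exact value, which is $0$ or $1$.

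**Algorithm 1: KernelLearn$(Z)$.** Run the following at the start. On receiving a hint, cut with it and run the following again.

1. Compute $\hat\pi(z)$ for all $z\in Z$.
2. If some $z$ has $2\eta\le\hat\pi(z)\le1-2\eta$, test whether $z\in C$, cut with $z$, and go to step 1.
3. Let $P=\{z:\hat\pi(z)>1-2\eta\}$, and test every point of $\operatorname{Kernel}(P)$.
4. If one of these points is outside $C$, cut with it and go to step 1. Otherwise return $P$.

A cut in step 2 may remove little volume, but it costs one query. A hint or a failed check is expensive, but it leaves at most a $3\eta$ fraction of the volume. The choice of $\eta$ makes the number of expensive events bounded independently of $\gamma$.

## 6 Exact recovery of the whole clustering

If $\gamma\le n^{-2}$, then $g(r,\gamma)\ge n$ by Theorem 3, and Sift meets the bound of Theorem 1 by labeling every point directly. We therefore assume $\gamma>n^{-2}$. Set
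$$L=\Big\lceil\frac{\log_2n}{k}\Big\rceil,\qquad\lambda=4^{L-1},\qquad J=\Big\lceil\frac{5\log_2n}{L}\Big\rceil+1.$$
Then
$$\lambda^k\le n^2,\qquad J=O(\min\{k,\ln n\}),\qquad JL=O(\ln n). \tag{7}$$

An *epoch* consists of $L$ *rounds*, and a *stage* consists of $J$ epochs. Sift keeps the set $U$ of unassigned points. For each cluster $C_i$ it also keeps the set $Z_i$ of points offered to $C_i$, and a learner running on $Z_i$. Whenever learner $i$ returns a set $P$, the points of $P$ are assigned to cluster $i$ and deleted from $U$ and from the working set $F$. Points are assigned in no other way.

**Algorithm 2: Sift$(X,k,\gamma)$.** Start with $U=X$, all $Z_i=\emptyset$, and $s=8k$. While $U\ne\emptyset$, run the following epoch. Double $s$ after every $J$ epochs.

1. Set $F=U$, all $A_i=\emptyset$, and $w(x)=\lambda^{-|\{i\,:\,x\in Z_i\}|}$.
2. Repeat the following round $L$ times.
   - (a) Let $S_1,\dots,S_k$ be empty lists.
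   - (b) While $F\ne\emptyset$ and $\sum_i|S_i|<s$, draw $x\in F$ with probability proportional to $w(x)$ and find its label $i$. If $x\in Z_i$, give $x$ to learner $i$ as a hint. Otherwise append $x$ to $S_i$, leaving it in $F$.
   - (c) For each $i$, add $(F\cap H_*(S_i))\setminus Z_i$ to $A_i$. Then delete $\bigcup_iA_i$ from $F$.
3. For each $i$ with $A_i\ne\emptyset$, add $A_i$ to $Z_i$ and replace learner $i$ by a new KernelLearn$(Z_i)$.

Call a point $x\in C_i$ *covered* if $x\in Z_i$. Covered points stay covered, and only covered points ever leave $U$.

**Lemma 2.** Sift halts within $n+1$ epochs and outputs $\mathcal C$.

*Proof.* Since $H_*(S_i)\subseteq H_{r+1}(C_i)$, each $Z_i$ meets the requirement of Section 5. A covered point drawn in (b) is still in $U$, so it is outside its learner's current set and is a valid hint. By Theorem 2, all assignments are correct and every hint is deleted from $F$. Hence each loop (b) terminates.

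An epoch that starts with uncovered points samples one of them in its first round, and so covers it. If an epoch starts with none, its first loop (b) runs until $F=U$ is empty. ∎

**Lemma 3.** Suppose a stage starts with $s\ge4k(r+1)$. Conditionally on the past, Sift halts during this stage with probability at least $1-n^{-2}$.

The proof, in Appendix C, follows the total weight of the uncovered points. During an epoch almost all of this weight is offered to some new cluster. If that cluster is the right one, the weight disappears, and otherwise it is divided by $\lambda$. A positive total cannot fall below $\lambda^{-k}$.

**Query cost of Sift.** We may take $a$ to be an integer. After $O(\ln r)$ stages, $s$ reaches a value between $4k(r+1)$ and $8k(r+1)$. By Lemma 3, at most $a$ further stages occur, except with probability $n^{-2a}$. Appendix C shows how to make all volume estimates accurate, except with probability $2^{-n}$. Assume both events hold.

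The values of $s$ sum to $O(kr)$ over the stages. By (7), there are $O(kr\ln n)$ draws of uncovered points, and labeling them costs $O(k^2r\ln n)$ queries.

At most $O(kJ\ln r)$ learners are started. By Theorem 2, each makes $O(r^2\ln r\cdot g(r,\gamma))$ queries and receives $O(r^2\ln r)$ hints. Labeling a hint costs at most $k$ queries. The total is
$$O\big(k^2r\ln n+kJr^2\ln^2r\,(k+g(r,\gamma))\big),$$
which is within the bound of Theorem 1.

**Running time of Sift.** The computation consists of linear algebra, linear programs and volume estimates. Appendix C bounds their cost and completes the proof of Theorem 1.

## 7 Lower bounds

**Theorem 4.** Let $d,k\ge2$, $\gamma>0$ and $n\ge(kd)^2$. Consider the instances with at most $n$ points in $\mathbb R^d$, at most $k$ clusters, and margin $\gamma$. An algorithm that recovers each of them with probability at least $2/3$ makes, on one of them,
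$$\Omega\Big(k^2+kd\ln n+\min\big\{n,\ k(1+1/\gamma)^{(d-1)/2}\big\}\Big)$$
queries in expectation. The implied constant is absolute.

Each term has its own construction, given in Appendix D. The first hides one pair among singletons. The second contains $\Omega(kd)$ independent binary searches. The third hides an outlier in each of $\lfloor k/2\rfloor$ spherical codes. For large $\gamma$, it improves the exponent $\Omega(d/\gamma^2)$ of [6] to $\Omega(d/\gamma)$.

## 8 Conclusions

For a fixed number of clusters in fixed dimension, the query complexity of exact recovery is now known up to a constant factor. It is the sum of a search cost $\ln n$ and a boundary cost $\gamma^{-(d-1)/2}$. Our bounds are not tight in all parameters at once, and three questions remain.

**Q1:** In fixed dimension our bounds differ by a factor $O(k)$. Must $k^2$ multiply either of the two costs, or is it only additive?

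**Q2:** Can the factor $\ln(1+\gamma)$ be removed from the exponent for large margins?

**Q3:** Can the factor $\ln(k/\bar\gamma)$ be removed from Theorem 5 on the convex hull margin?

## A Ancillary results

**Fact A1 (Milman's $M$-position; [19, Chapter 7]).** There is an absolute constant $b_0\ge1$ with the following property. Every origin-symmetric convex body in $\mathbb R^h$ has an invertible linear image $K$ such that each of $K$ and its polar $K^\circ$ is covered by at most $b_0^h$ Euclidean unit balls.

**Fact A2 (barycentric spanners, [3]).** Let a finite set of vectors span a space of dimension $D$. In polynomial time, using $O(D^2\ln(2D))$ linear optimizations over the set, one can choose a basis from the set in which every vector of the set has all coordinates in $[-2,2]$.

**Fact A3 ([12]).** The volume of a polytope given by rational inequalities can be estimated to relative error $\varepsilon$, with probability $1-\delta$, in time polynomial in its encoding length, $1/\varepsilon$ and $\ln(1/\delta)$.

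**Fact A4 ([17]).** A linear program with a fixed number of variables and $m$ constraints can be solved with $O(m)$ arithmetic operations.

## B Proofs for Section 5

### B.1 Proof of Theorem 3

We begin with the classical covering argument for spherical codes.

**Lemma 4.** For $h\ge2$, there are at least $(1+1/\gamma)^{(h-1)/2}$ unit vectors in $\mathbb R^h$ whose pairwise inner products have absolute value below $1/\tau$.

*Proof.* Take a maximal such set, which is finite by compactness. Let $\cos\vartheta=1/\tau$. By maximality, the double caps $\{v:|\langle v,x\rangle|\ge\cos\vartheta\}$ around its members cover the sphere. Each has normalized measure
$$\int_0^\vartheta\sin^{h-2}\!u\,du\Big/\int_0^{\pi/2}\sin^{h-2}\!u\,du.$$
In the numerator substitute $\sin u=\sin\vartheta\sin v$. Then $u\le v$, so $du=\sin\vartheta\,\frac{\cos v}{\cos u}\,dv\le\sin\vartheta\,dv$. The measure is therefore at most $\sin^{h-1}\vartheta=(1+1/\gamma)^{-(h-1)/2}$. ∎

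These vectors form a chain with $\ell_t=\langle x_t,\cdot\rangle$, which proves the lower bound in Theorem 3. For the upper bounds, fix a $\gamma$-chain $x_1,\dots,x_m$ with $m\ge2$. Its points are distinct, so we may identify their affine hull with $\mathbb R^h$ for some $1\le h\le r$.

**Proof of (2).** Let $\gamma\le1$ and $\varepsilon=\gamma/8$. By concavity in $\gamma$, we have $1-1/\tau\ge(1-2^{-1/2})\gamma\ge2\varepsilon$.

Let $K$ be the convex hull of all differences $x_t-x_j$. Chains are preserved by invertible linear maps, so we may assume that $K$ is in the position of Fact A1. If $y\in K$, the segment $[-y,y]$ is covered by $b_0^h$ unit balls. Hence $\|y\|_2\le b_0^h$.

For $t\ge2$, the difference between the largest and smallest values of $\ell_t$ on the chain lies in $(0,2]$. Let $u_t$ be the gradient of $\ell_t$ divided by this difference. Then $\max_{y\in K}\langle u_t,y\rangle=1$, so $u_t\in K^\circ$ and $\|u_t\|_2\ge b_0^{-h}$. The chain conditions give
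$$\langle u_t,x_t-x_j\rangle\ge0\ \text{ for all }j,\qquad\langle u_t,x_t-x_j\rangle>\varepsilon\ \text{ for }j<t.$$

Consider the segments $I_t=\{x_t+\alpha u_t:1\le\alpha\le2\}$. For $2\le j<t$ and $\alpha,\alpha'\in[1,2]$, the inequality $\|v+v'\|_2^2\ge4\langle v,v'\rangle$ yields
$$\|(x_t-x_j)+(\alpha u_t-\alpha'u_j)\|_2^2\ \ge\ 4\alpha\langle u_t,x_t-x_j\rangle+4\alpha'\langle u_j,x_j-x_t\rangle\ >\ 4\varepsilon.$$
So the $\sqrt\varepsilon$-neighborhoods of $I_2,\dots,I_m$ are disjoint.

Let $B$ be the unit ball of $\mathbb R^h$ and $\omega_h$ its volume. Each neighborhood contains a cylinder of volume at least $b_0^{-h}\omega_{h-1}\varepsilon^{(h-1)/2}$. All of them lie in $x_1+K+2K^\circ+B$, which is covered by $b_0^{2h}$ balls of radius $4$. Comparing volumes and using $\omega_h\le2\omega_{h-1}$, we get
$$m-1\le2(4b_0^3)^h(8/\gamma)^{(h-1)/2}.$$
Since $h\le r\le2(r-1)$, this proves (2).

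**A bound from polynomials.** Let $p\ge1$ be an integer, let $T_p$ be the Chebyshev polynomial of degree $p$, and put
$$R=\binom{r+p}p,\qquad\sigma=T_p(\tau)=\frac{\zeta^p+\zeta^{-p}}2.$$
Since $\tau=(\zeta+\zeta^{-1})/2$, we have $\max\{\tau^p,\zeta^p/2\}\le\sigma\le\zeta^p\le(2\tau)^p$. We claim that
$$\sigma^2\ge4eR\quad\Longrightarrow\quad m\le R\log_2\sigma. \tag{8}$$

Let $v_t$ be the vector of monomials of degree at most $p$ at $x_t$. We work in the span of these vectors, of dimension $N\le R$. Recall that $|T_p|\le1$ on $[-1,1]$ and $|T_p|\le\sigma$ on $[-\tau,\tau]$. The polynomial $T_p(\tau\ell_t)/\sigma$ therefore defines a linear functional $f_t$ with
$$f_t(v_t)=1,\qquad|f_t(v_j)|\le1\ \text{ for all }j,\qquad|f_t(v_j)|\le1/\sigma\ \text{ for }j<t.$$
Define the increasing sequence of bodies
$$K_t=\operatorname{conv}\big(\{\pm v_j:j\le t\}\cup\{\pm v_j/\sigma:j>t\}\big),\qquad 0\le t\le m.$$
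Let $\nu_t>0$ be the largest volume of an origin-centered ellipsoid in $K_t$. Since $K_m=\sigma K_0$, we have $\nu_m=\sigma^N\nu_0$.

Choose coordinates in which the optimal ellipsoid of $K_{t-1}$ is the unit ball. As $|f_t|\le1/\sigma$ on $K_{t-1}$, we have $\|v_t\|_2\ge\sigma$. After a rotation, $K_t$ thus contains the unit ball and $\pm\sigma e_1$.

It follows that $K_t$ contains the ellipsoid with first semiaxis $\sigma/\sqrt N$ and all other semiaxes $\sqrt{1-1/N}$. Indeed, the squared support function of this ellipsoid at $u$ is at most
$$\tfrac1N\sigma^2u_1^2+\big(1-\tfrac1N\big)\|u\|_2^2\le\max\{\sigma^2u_1^2,\|u\|_2^2\}.$$
Using $(1-1/N)^{N-1}\ge1/e$, we obtain $\nu_t/\nu_{t-1}\ge\sigma/\sqrt{eN}\ge2$. Hence $2^m\le\sigma^N$, which proves (8).

**Proof of (3).** Suppose first that $100\le\gamma\le100r$, and take $p=\lceil100r/\gamma\rceil\le200r/\gamma$. Then
$$R\le\big(e(1+r/p)\big)^p\le(e\gamma/50)^p\le(\gamma/18)^p.$$
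So $4eR\le\tau^{2p}\le\sigma^2$, and (8) gives $m\le R\sigma\le\tau^{3p}\le(1+\gamma)^{300r/\gamma}$.

For the other cases, note that a chain remains a chain when $\gamma$ decreases. If $\gamma>100r$, apply (8) with margin $100r$ and $p=1$ to get $m=O(r\ln r)$. If $1\le\gamma<100$, apply (2) with margin $1$ to get $m\le e^{O(r)}$. In this range $(1+\gamma)^{1/\gamma}\ge101^{1/100}$, so (3) follows after enlarging $b$.

**Proof of (4).** Put $\Gamma=(1-1/\zeta)^{-r}$. The binomial theorem gives $R\,\zeta^{-p}(1-1/\zeta)^r\le1$, that is, $R\le\zeta^p\Gamma$. Let $p$ be the least integer with $\zeta^p\ge16e\Gamma$. Then $\sigma^2\ge\zeta^{2p}/4\ge4eR$ and $\zeta^p\le16e\zeta\Gamma$. By (8),
$$m\le16e\zeta\,\Gamma^2\log_2(16e\zeta\Gamma)=O_\gamma(r\Gamma^2).\qquad∎$$

### B.2 Proof of Theorem 2

A returned set lies in $C$ by (5) and Lemma 1(i). A point already used in a cut has $\hat\pi=1$ if it is in $C$, and $\hat\pi=0$ otherwise. So no point is used in two cuts, every update terminates, and every hint belongs to all later sets $P$. None of this depends on the accuracy of the other estimates.

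We next bound the volume of $V$ from below. Let
$$q(z)=1+\bar\gamma/2-\|z-c\|_W^2.$$
By (1), $q\ge\bar\gamma/2$ on $Z\cap C$ and $q\le-\bar\gamma/2$ on $Z\setminus C$. By Lemma 1(i), $|q|\le(r+1)^2$ on $Z$.

Define $\theta^*\in[-\frac12,\frac12]^D$ by $\theta^*_j=q(z_j)/(2(r+1)^2)$. Since $q$ is a linear function of $\phi$, equation (6) gives
$$\langle\theta^*,\psi(z)\rangle=\frac{q(z)}{2(r+1)^2}\qquad\text{for all }z\in Z.$$
This has the correct sign and absolute value at least $\bar\gamma/(4(r+1)^2)$.

Let $\rho=\bar\gamma/(16D(r+1)^2)$. Moving each coordinate of $\theta^*$ by at most $\rho$ changes the inner product by at most $2D\rho=\bar\gamma/(8(r+1)^2)$. Hence the cube $\theta^*+[-\rho,\rho]^D$ survives all cuts. So $V$ always retains at least a fraction $e^{-\Lambda}$ of its initial volume, where
$$\Lambda=D\ln(1/\rho)=O\big(r^2(\ln r+\ln(1/\bar\gamma))\big).$$

Now assume that the estimates are accurate. A point tested in step 2 has $\eta\le\pi(z)\le1-\eta$, so its cut leaves at most a $1-\eta$ fraction of the volume. The number of such tests is at most
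$$\Lambda/\eta=O(r^2\ln r\cdot\bar\gamma^{-1/2})=O(r^2\ln r\cdot g(r,\gamma)),$$
where the last step uses Theorem 3.

A point used in step 4 is outside $C$ and has $\pi>1-3\eta$. A hint is in $C$ and has $\pi<3\eta$, because it was outside $P$ and step 2 did not apply when $P$ was returned. Either cut leaves at most a $3\eta$ fraction of the volume. The number of these cuts is therefore at most
$$\frac\Lambda{\ln(1/(3\eta))}=\frac\Lambda{\ln(8/3)+\frac14\ln(1/\bar\gamma)}=O(r^2\ln r).$$
This bounds the number of hints. Every execution of step 3 except the last is followed by such a cut, and each costs at most $g(r,\gamma)$ queries by (5). ∎

## C Proofs for Section 6

### C.1 A sampling lemma

**Lemma 5.** Draw $s$ points independently from a distribution $\mu$ on $X$, and let $S_i$ consist of those in $C_i$. Then
$$\mathbb E\,\mu\Big(\bigcup_i\big(C_i\setminus H_*(S_i)\big)\Big)\le\frac{k(r+1)}{s+1}.$$

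*Proof.* Draw one more point. Call one of the $s+1$ draws *exceptional* if it lies outside the coarse hull of the other draws from its cluster. The left side is the probability that the last draw is exceptional. By symmetry, it suffices to show that each cluster has at most $r+1$ exceptional draws.

Let the draws from a cluster have affine dimension $h\le r$. Choose $h+1$ of them that span a simplex of largest $h$-dimensional volume. Any other draw has barycentric coordinates in $[-1,1]$, since otherwise exchanging it with a vertex would increase the volume. It therefore lies in $H_{h+1}$ of the vertices. Removing it does not change the affine dimension, so it is not exceptional. ∎

### C.2 Proof of Lemma 3

Let $\Phi$ be the total weight of the uncovered points at the start of an epoch. Let $\Phi'$ be the same quantity after the epoch, computed with the updated sets $Z_i$. Once Sift halts, this quantity is $0$. We condition on the state at the start of the epoch.

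Let $G_0$ be the set of all uncovered points. Let $G_t$ be the set of those still in $F$ after round $t$. Let $M_t$ consist of the points of $G_{t-1}$ that lie outside the coarse hull of their own cluster's sample in round $t$. Every point of $G_{t-1}\setminus M_t$ enters the set $A_i$ of its own cluster, so $G_t\subseteq M_t$.

During loop (b), only covered points leave $F$. Whatever the history, a draw conditioned on being uncovered has the distribution proportional to $w$ on $G_{t-1}$. So if $G_{t-1}\neq\emptyset$, the loop collects $s$ independent points from this distribution. Lemma 5 shows that, given the past, the expectation of $w(M_t)$ is at most $w(G_{t-1})/4$. Therefore
$$\mathbb E\,w(M_1)\le\Phi/4,\qquad\mathbb E\,w(G_L)\le4^{-L}\Phi.$$

A point that is still uncovered after the epoch belongs to $M_1$. If it is not in $G_L$, it entered some $A_j$. That set is disjoint from the old $Z_j$, so the weight of the point is divided by at least $\lambda$. Hence $\Phi'\le w(M_1)/\lambda+w(G_L)$, and
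$$\mathbb E\,\Phi'\le2\cdot4^{-L}\Phi\le2^{-L}\Phi.$$

At the start of the stage, $\Phi\le n$. After $J-1$ epochs, its expectation is at most $n\cdot n^{-5}$. Every weight is at least $\lambda^{-k}\ge n^{-2}$, by (7). By Markov's inequality, an uncovered point remains with probability at most $n^{-2}$. If none remains, the next epoch empties $U$, as in the proof of Lemma 2. ∎

### C.3 Volume estimates and running time

There are at most $n+1$ epochs and at most $k$ new learners per epoch. Each learner executes step 1 at most $n+1$ times, since a cut with a new point precedes every execution but the first. So $O(n^4)$ estimates are needed in all.

Each $\pi(z)$ is a ratio of volumes of rational polytopes of polynomial encoding length. Also $1/\eta\le8\sqrt n$, because $\gamma>n^{-2}$. By Fact A3, polynomial time suffices to make all estimates accurate with probability $1-2^{-n}$.

On the event used in Section 6, we have $s=O(kr)$ throughout. The remaining work then consists of polynomially many draws, linear programs and applications of Fact A2. The total time is polynomial.

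Now fix $d$ and $\gamma$. Each $V$ has bounded dimension and, by Appendix B.2, a bounded number of facets. So each $\pi(z)$ can be computed exactly with $O(1)$ operations. Kernels have bounded size, and a learner uses $O(n)$ operations over its lifetime.

There are $O(k\ln n)$ learners and $O(k\ln n)$ draws, each costing $O(n)$. By Fact A4, step (c) costs $O(k+s)=O(k)$ per point in each of the $O(\ln n)$ rounds. Computing the weights costs $O(kn)$ per epoch. The total is $O(kn\ln n)$. This completes the proof of Theorem 1. ∎

## D Proof of Theorem 4

It suffices to prove each of the three terms separately. We use two observations.

*Truncation.* Suppose an algorithm succeeds with probability $2/3$ on a random instance and makes $q$ queries in expectation. By Markov's inequality, it succeeds within $6q$ queries with probability at least $1/2$. The same holds for some fixed choice of its random bits.

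In particular, suppose it must identify a uniformly random one of $m$ candidates, and each query tests one candidate. Then
$$(6q+1)/m\ge1/2. \tag{9}$$

*Copies.* Take a finite set and a family of two-cluster partitions of it, each with margin $\gamma$. Definition 1 consists of finitely many strict inequalities, so each $W$ may be replaced by a positive definite $W+\delta I$. Now place $\kappa=\lfloor k/2\rfloor$ translates of the set sufficiently far apart. Every choice of one partition per copy then gives a clustering of the union with margin $\gamma$.

**The term $k^2$.** Take $k+1$ points, no three collinear. A uniformly random pair forms one cluster, and the other points are singletons. A singleton has every margin. So does the pair, with $c$ one of its points and $W$ the orthogonal projection whose kernel is the direction of the pair. Each query tests one of $\binom{k+1}2\ge3$ candidates, so (9) gives $q=\Omega(k^2)$.

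**The term $kd\ln n$.** Let $h=\lfloor d/2\rfloor$ and $m=\lfloor n/(kd)\rfloor\ge\lfloor\sqrt n\rfloor\ge4$, and fix $M>\tau$. Take the points
$$y_{i,t}=M^te_{2i-1}+M^{-t}e_{2i},\qquad1\le i\le h,\quad1\le t\le m.$$
Given thresholds $t_1,\dots,t_h\in\{1,\dots,m-1\}$, put $y_{i,t}$ in the first cluster if $t\le t_i$, and in the second otherwise. For the two clusters use the center $0$ and, respectively, the squared seminorms
$$\sum_iM^{-2t_i}x_{2i-1}^2\qquad\text{and}\qquad\sum_iM^{2(t_i+1)}x_{2i}^2.$$
The two seminorms of $y_{i,t}$ are $M^{t-t_i}$ and $M^{t_i+1-t}$. Each is at most $1$ on its own cluster and at least $M$ on the other, so the margin holds.

With $\kappa$ copies we obtain $(m-1)^{h\kappa}$ distinct clusterings of one set of at most $n$ points. Choose one uniformly. A binary decision tree of depth $6q$ has at most $2^{6q}$ leaves, so $2^{6q}\ge\frac12(m-1)^{h\kappa}$. Hence $q=\Omega(kd\ln n)$.

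**The last term.** Let
$$m=\min\big\{\lfloor n/k\rfloor,\ \lceil(1+1/\gamma)^{(d-1)/2}\rceil\big\}.$$
We show that $\Omega(km)$ queries are needed. If $m<4$, this follows from the first term, so assume $m\ge4$.

Take $m$ vectors from Lemma 4 with $h=d$. For any one of them, $x$, the partition into $\{x\}$ and the rest has margin $\gamma$: for the larger cluster use $c=0$ and $W=xx^\top$. Take $\kappa$ copies, and choose their outliers independently and uniformly.

A *probe* asks whether a point is the outlier of its copy. Two probes simulate a same-cluster query, and a correct output identifies all outliers. Fix one copy and regard the other outliers as random bits of the algorithm. By (9), the expected number of probes into this copy is at least $(m/2-1)/6\ge m/24$. Summing over the copies, the expected number of same-cluster queries is at least $\kappa m/48$. ∎

## E Comparison with CheatRec

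Following [7], a clustering has *convex hull margin* $\beta>0$ if each cluster $C$ admits a seminorm, unknown to the algorithm, such that
$$\|y-u\|>\beta\operatorname{diam}(C)\qquad\text{for all }y\in X\setminus C,\ u\in\operatorname{conv}C.$$
The diameter is measured in the same seminorm. The property is inherited by subsets of $X$. Such clusters need not be separated by quadrics, so KernelLearn does not apply, but the other ingredients do.

**Theorem 5.** Let $d\ge2$, put $\gamma=4\beta(1+\beta)$, and let $g$ be any known upper bound on $g(d,\gamma)$. A clustering with convex hull margin $\beta$ can be recovered with probability $1$, in expected polynomial time, with either of the following expected numbers of same-cluster queries:
$$O(k^2g\ln n)\qquad\text{or}\qquad O\big(k^2d\ln n+k^3d^2g\ln(k/\bar\gamma)\big).$$

*Proof.* Separating positive and negative coefficients shows that every point of $H_t(C)$ equals $u+\alpha(u-v)$, with $u,v\in\operatorname{conv}C$ and $0\le\alpha\le(t-1)/2$. Since $\tau=1+2\beta$, it follows that
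$$X\cap H_\tau(C)=C,\qquad\operatorname{diam}H_t(C)\le t\operatorname{diam}C. \tag{10}$$

*First bound.* Draw $s=\lceil2kg\rceil$ unassigned points uniformly and independently, and label them. Assign $X\cap H_\tau(S_i)$ to cluster $i$, and repeat. When fewer than $s$ points remain, label them directly. All assignments are correct by (10).

Repeat the proof of Lemma 5 with $H_\tau$ in place of $H_*$. By Lemma 1(ii), the exceptional draws from one cluster form a $\gamma$-chain in any order, so there are at most $g$ of them. Each round therefore at least halves the expected number of unassigned points. The expected number of rounds is $O(\ln n)$, and each costs at most $ks$ queries.

*Second bound.* Run Sift, but in step 3 compute and assign all the sets $Z_i\cap C_i$ exactly, as follows.

Fix $z_0\in Z_i$ and apply Fact A2 to $Z_i-z_0$. By (10), each basis vector has length at most $(d+1)\operatorname{diam}C_i$ in the seminorm of $C_i$. Divide the coordinate cube into cells of side
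$$\delta=\frac{\min\{\beta,1\}}{d(d+1)}\ge\frac{\bar\gamma}{8d(d+1)}.$$
Two points of $Z_i$ in one cell are at distance at most $\beta\operatorname{diam}C_i$. So both belong to $C_i$ or neither does.

Choose one point from each occupied cell, for every $i$. This gives at most $k(5/\delta)^d$ points. Label them with the first algorithm, at an expected cost of $O(k^2gd\ln(kd/\bar\gamma))$ queries per epoch.

No hints now occur, and the proofs of Lemmas 2 and 3 still apply. Once $s\ge4k(r+1)$, each stage is the last with probability at least $3/4$, while $s$ only doubles. Hence, in expectation, there are $O(k\ln d)$ epochs and $O(kd\ln n)$ draws in step (b). Adding the costs, and using $\ln d\cdot\ln(kd/\bar\gamma)=O(d\ln(k/\bar\gamma))$, gives the second bound. ∎
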